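# Fritz John Multipliers Common to Many Subgradients in Vector Optimization of a Difference of Convex Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider, in Banach spaces, the problem

$$(VP)\begin{cases}\mathbb R^p_+-\text{Minimize } f(x)-g(x)\\ \text{subject to } x\in C,\ l(x)\in -Q,\ Ax=b,\ h(x)-k(x)\in-\mathbb R^m_+,\end{cases}$$

with convex data and $\operatorname{Int}Q\ne\emptyset$. At a local weak minimal solution, a theorem of Taa provides Fritz John multipliers for each choice of subgradients of $g$ and $k$. We study how far the multipliers of $f-g$ and $h-k$ can be kept fixed when this choice varies. Let $N$ be $p$ plus the number of active components of $h-k$. Given weak\* compact convex sets of choices, any $N$ of which meet, we prove that one multiplier serves a member of every set. It can be taken as a limit of multipliers whose set of violating subgradients is empty or has nonzero reduced homology in some degree at most $N-2$. For continuous functions, one multiplier serves all subgradients up to a dilation by $N$, a polytope and an arbitrarily small error. If moreover the subdifferentials and the convex constraints are block separable, one multiplier serves all subgradients exactly outside $N-1$ blocks. These constants are best possible. An application to fractional programming is included.

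**Mathematics Subject Classifications.** Primary: 90C29; Secondary: 90C26, 90C46.

**Key words:** Vector optimization, Difference of convex mappings, Lagrange multipliers, Helly's theorem, Fractional programming.

## 1. Introduction

Optimality conditions for a difference of convex (d.c.) functions start from the inclusion $\partial g(\bar x)\subset\partial f(\bar x)$ at a local minimizer of $f-g$; see Hiriart-Urruty [13]. Taa [20, Theorem 3.1] extended it to (VP) by showing that every choice of subgradients of $g$ and $k$ admits Fritz John multipliers. Guo and Li [12] treated general ordering cones (see the corrections in [18]), and Gadhi and Amrani Zerrifi [10] treated approximate solutions. Correa, López and Pérez-Aros [5] gave local and global conditions for abstract d.c. constraints. Dolgopolik [7] obtained sharp conditions for quasidifferentiable programs. It is known that the multipliers in rules like Taa's must be allowed to depend on the subgradients; see the introduction of [7]. Gao [11] avoids this dependence by using the Demyanov difference, but the resulting condition no longer concerns each subgradient.

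This paper strengthens Taa's theorem by limiting that dependence. Theorem 3.1, proved under the hypotheses of [20], replaces a single choice of subgradients by a family of weak\* compact convex sets of choices, any $N$ of which meet. It also confines the multiplier to a compact set determined by a homological index. For continuous functions it leads to a single multiplier for all subgradients, up to a sharp dilation, a polytope and a small error (Theorem 3.2). The convex constraints enter through an indicator function, so their own multipliers may still vary. These are first-order results, and what they add to [20] is information on the multipliers. Theorem 3.3 is a variant with approximate subgradients. For continuous functions it is necessary and sufficient when no d.c. constraint is active.

Our index bound is a nonsmooth counterpart of the bounds on the index of the Hessian of the Lagrangian in smooth optimization; see Arutyunov [2]. The use of connectivity of level sets comes from topological minimax theory [15, 17], and Lemma 2.2 adapts the selection technique of Uspenskij [21]. The statement on families is akin to central point theorems [6, 14].

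Section 2 contains the topological tools. Section 3 contains the multiplier rules and examples showing their sharpness. Section 4 deals with fractional programs.

## 2. Preliminary

Let $X$, $Z$, $W$ be Banach spaces, $C\subset X$ a closed convex set, and $Q\subset Z$ a closed convex cone with nonempty interior. Let $l:X\to Z$ be $Q$-convex, $A:X\to W$ continuous and linear, and $b\in W$. The components $f_i,g_i,h_j,k_j:X\to\mathbb R$ are convex; continuity is assumed only where stated. The sets

$$E=\{x:Ax=b\},\qquad S=\{x\in C\cap E: l(x)\in-Q\}$$

are convex. A feasible point $\bar x$ is a *local weak minimal solution* of (VP) if it has a neighborhood containing no feasible $x$ with $(f_i-g_i)(x)<(f_i-g_i)(\bar x)$ for all $i$.

We write $\delta_S$ for the indicator function of $S$ and $B^*$ for the closed unit ball of $X^*$. For $\varepsilon\ge0$,

$$\partial_\varepsilon\varphi(\bar x)=\{w\in X^*:\langle w,x-\bar x\rangle\le\varphi(x)-\varphi(\bar x)+\varepsilon\ \text{ for all }x\},\qquad\partial=\partial_0 .$$

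The unit simplex of $\mathbb R^N$ is denoted by $\Delta$, and $s(\lambda)$ is the number of nonzero coordinates of $\lambda\in\Delta$.

THEOREM 2.1 [9]. *Let $M$ be convex, let $H$ be a nonempty compact convex set, and let $a:M\times H\to\mathbb R$ be convex in the first variable and concave and upper semicontinuous in the second. Then $\max_H\inf_M a=\inf_M\max_H a$.*

THEOREM 2.2 (Helly, see [6]; Lovász, see [3]). *A family of compact convex subsets of $\mathbb R^{N-1}$ with empty intersection has a subfamily of at most $N$ members with empty intersection. Given $N$ such families, one can choose one member of each so that the chosen sets have empty intersection.*

Homology is singular, with coefficients in $\mathbb Z/2$, and $\tilde H_{-1}(\emptyset)=\mathbb Z/2$. For a topological space $\Omega$ put

$$\nu(\Omega)=\inf\{q\ge0:\tilde H_{q-1}(\Omega)\neq0\}.$$

Thus $\nu(\Omega)=0$ means that $\Omega$ is empty, and $\nu(\Omega)=1$ means that it has several path components. A contractible space has $\nu=\infty$.

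LEMMA 2.1. *Let $M$ and $P$ be convex subsets of locally convex spaces. Suppose that all sections of $\mathcal R\subset M\times P$, in either variable, are convex and relatively open. Then the two projections of $\mathcal R$ have the same reduced homology.*

*Proof.* Each projection is covered by open convex sections. A space with an open cover whose nonempty finite intersections are acyclic has the homology of the nerve of the cover ([4, Section VII.4], applied to small singular simplices). The simplices of one nerve are the finite subsets of $P$ related to a common point of $M$. Those of the other are the finite subsets of $M$ related to a common point of $P$. By Dowker's theorem [8], these two complexes have the same homology. □

For related invariance results under convex duality, see Zhang [22]. Below, a *complex in $M$* is a set of singular simplices of $M$ closed under taking faces. For a simplex $\tau$ of a triangulation, $\operatorname{St}\tau$ is the union of the closed simplices containing $\tau$.

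LEMMA 2.2. *Let $\mathcal K(\lambda)$, $\lambda\in\Delta$, be complexes in a topological space $M$ such that*

(a) *$\{\lambda:\sigma\in\mathcal K(\lambda)\}$ is open in $\Delta$ for every singular simplex $\sigma$;*

(b) *$\tilde H_q(\mathcal K(\lambda))=0$ for $-1\le q\le s(\lambda)-2$.*

*Then there are a simplicial subdivision $\mathcal T$ of $\Delta$ and an augmentation-preserving chain map $c$ from $\mathcal T$ to the singular chains of $M$ such that*

$$c(\tau)\text{ is a chain of }\mathcal K(\lambda)\quad\text{for all }\lambda\in\operatorname{St}\tau. \tag{1}$$

*Proof.* Let $\Delta_n=\{\lambda:s(\lambda)\le n+1\}$. By induction on $n$, we construct a subdivision $\mathcal T$ of $\Delta$ and a map $c$ satisfying (1) on the simplices lying in $\Delta_n$. Stars are taken in all of $\mathcal T$. The case $n=-1$ is empty. Suppose the construction is done for $n-1$, where $0\le n\le N-1$.

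*Step 1: subdivision.* Let $\mathcal T'$ subdivide $\mathcal T$. Let $\pi$ send each vertex of $\mathcal T'$ to a vertex of its carrier, that is, of the smallest simplex of $\mathcal T$ containing it. Then $\pi$ is simplicial and maps $\Delta_{n-1}$ into itself. If $\sigma'\supset\tau'$, the carrier of $\sigma'$ contains $\pi(\tau')$, so $\operatorname{St}\tau'\subset\operatorname{St}\pi(\tau')$. Hence $c\circ\pi$ satisfies (1) wherever it is defined.

After a barycentric subdivision we may therefore assume that a simplex of $\mathcal T$ lies in $\Delta_{n-1}$ whenever its vertices do. Let $G$ be the open set of points whose carrier has a vertex in $\Delta_{n-1}$. The set $D=\Delta_n\setminus G$ is compact, and $s=n+1$ on $D$.

*Step 2: finite selections.* Consider finitely many pairs $(D_a,\mathcal R_a)$, where $D_a\subset\Delta$ is closed and $\mathcal R_a$ is a finite complex contained in $\mathcal K(\lambda)$ for all $\lambda\in D_a$. Call $\mathcal P(\lambda)=\bigcup\{\mathcal R_a:\lambda\in D_a\}$ a *finite selection*. It satisfies $\mathcal P(\mu)\subset\mathcal P(\lambda)$ for $\mu$ near $\lambda$. Let $\mathcal P_{-1}$ be obtained by pairing $\operatorname{St}\tau$ with the complex generated by the simplices of $c(\tau)$, for each $\tau\subset\Delta_{n-1}$.

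For $q=0,\dots,n$ we construct a finite selection $\mathcal P_q\supset\mathcal P_{q-1}$ and $\delta_q>0$ with the following property:

(∗) for $v\in D$, every reduced $(q-1)$-cycle of $\mathcal P_{q-1}(v)$ bounds in $\bigcap_{\|\lambda-v\|\le\delta_q}\mathcal P_q(\lambda)$.

For $\lambda\in D$, (b) gives a finite complex $\mathcal R_\lambda\subset\mathcal K(\lambda)$ in which all reduced $(q-1)$-cycles of $\mathcal P_{q-1}(\lambda)$ bound. For $q=0$ this means $\mathcal R_\lambda\neq\emptyset$. Using (a), choose $r_\lambda>0$ such that

$$\mathcal R_\lambda\subset\mathcal K(\mu),\qquad \mathcal P_{q-1}(\mu)\subset\mathcal P_{q-1}(\lambda)\qquad\text{if }\|\mu-\lambda\|\le2r_\lambda.$$

Cover $D$ by finitely many balls with centers $\lambda$ and radii $r_\lambda$. For each of them, add to $\mathcal P_{q-1}$ the pair formed by the closed ball of radius $2r_\lambda$ and $\mathcal R_\lambda$. Then (∗) holds with $\delta_q$ the least of these $r_\lambda$.

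*Step 3: extension.* Take $\mathcal T'$ with mesh smaller than every $\delta_q$, and choose $\pi$ so that $\pi(v)\in\Delta_{n-1}$ for all vertices $v\in G$. On the simplices $\tau'\subset\Delta_n$ with all vertices in $G$, put $c'=c\circ\pi$. Then $c'(\tau')$ lies in $\mathcal P_{-1}(\lambda)$ for $\lambda\in\operatorname{St}\tau'$.

On the other simplices $\tau'\subset\Delta_n$ we define $c'$ by induction on $q=\dim\tau'$, so that $c'(\tau')$ lies in $\mathcal P_q(\lambda)$ for $\lambda\in\operatorname{St}\tau'$. Such a simplex has a vertex $v\in D$. Since $v$ belongs to the star of every face of $\tau'$, the reduced cycle $c'(\partial\tau')$ lies in $\mathcal P_{q-1}(v)$. Since $\operatorname{St}\tau'$ is within $\delta_q$ of $v$, (∗) supplies the required chain $c'(\tau')$ with this boundary. □

PROPOSITION 2.1. *Let $M$ be a convex subset of a locally convex space. Let $F:M\to\mathbb R^N$ be continuous, with $\max_iF_i\ge0$ on $M$. Put*

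$$\Omega(\lambda)=\{x\in M:\langle\lambda,F(x)\rangle<0\},\qquad\Lambda_F=\operatorname{cl}\{\lambda\in\Delta:\nu(\Omega(\lambda))<s(\lambda)\}.$$

*Let $Y(\lambda)\subset M$, $\lambda\in\Delta$, be sets such that*

(i) *$\{\lambda:x\in Y(\lambda)\}$ is open in $\Delta$ for each $x$;*

(ii) *the convex hull of any $N$ or fewer points of $Y(\lambda)$ lies in $\Omega(\lambda)$.*

*Then $Y(\lambda)=\emptyset$ for some $\lambda\in\Lambda_F$.*

*Proof.* Assume that $Y(\lambda)\neq\emptyset$ for all $\lambda\in\Lambda_F$. For $\lambda\notin\Lambda_F$, let $\mathcal K(\lambda)$ consist of all singular simplices of $\Omega(\lambda)$. For $\lambda\in\Lambda_F$, let it consist of the affine singular simplices of dimension at most $N-1$ with vertices in $Y(\lambda)$.

At a point outside the closed set $\Lambda_F$, condition (a) follows from compactness of the image of a simplex, and (b) from the definition of $\Lambda_F$. At a point of $\Lambda_F$, (a) follows from (i) and (ii), and (b) follows by coning from a point of $Y(\lambda)$. Let $\mathcal T$ and $c$ be given by Lemma 2.2.

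For a nonempty $I\subset\{1,\dots,N\}$, let $\Delta_I$ be the corresponding face of $\Delta$. Let $e(\Delta_I)$ be the sum of the $c(\tau)$ over the $(|I|-1)$-simplices $\tau\subset\Delta_I$. Then $e$ is an augmentation-preserving chain map. By (1), $e(\Delta_I)$ lies in

$$M_I=\{x\in M:F_i(x)<0\text{ for some }i\in I\}.$$

For $N=1$ this is impossible, since $M_{\{1\}}$ is empty. For $N\ge2$, define on $M_{\{1,\dots,N\}}$

$$\rho_i(x)=\frac{\max(-F_i(x),0)}{\sum_j\max(-F_j(x),0)}.$$

The map $\rho$ is continuous and takes values in the relative boundary $\partial\Delta$. It sends $M_I$ into $G_I=\{\mu\in\partial\Delta:\sum_{i\in I}\mu_i>0\}$. For proper $I$, the set $G_I$ deformation retracts onto $\Delta_I$, so it is acyclic.

By the acyclic carrier theorem [16, §13], the restriction of $\rho_\#\circ e$ to the faces of $\partial\Delta$ is chain homotopic to the canonical map from simplicial to singular chains. Thus it sends the fundamental cycle to a nonzero class of $\tilde H_{N-2}(\partial\Delta)$. But the image of this cycle is the boundary of $\rho_\#e(\Delta)$, a contradiction. □

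## 3. Optimality Conditions

Fix a feasible point $\bar x$. Put $J=\{j:h_j(\bar x)=k_j(\bar x)\}$ and $N=p+|J|$. List the pairs $(f_i,g_i)$, followed by the pairs $(h_j,k_j)$ with $j\in J$, as $(\varphi_i,\psi_i)$, $i=1,\dots,N$. The set of choices of subgradients is

$$\Gamma=\partial\psi_1(\bar x)\times\dots\times\partial\psi_N(\bar x).$$

We assume $\Gamma\ne\emptyset$, since Taa's theorem is otherwise vacuous. For $\lambda\in\Delta$ and $u\in (X^*)^N$, write $\lambda\cdot u=\sum_i\lambda_iu_i$ and

$$\Phi(\lambda)=\partial\Big(\sum_i\lambda_i\varphi_i+\delta_S\Big)(\bar x),\qquad\Psi(\lambda)=\sum_i\lambda_i\partial\psi_i(\bar x),\qquad L_\lambda=\sum_i\lambda_i(\varphi_i-\psi_i).$$

DEFINITION 3.1. The multiplier $\lambda$ *serves* $u\in\Gamma$ if $\lambda\cdot u\in\Phi(\lambda)$. Its *index* is $\operatorname{ind}(\lambda)=\nu(\Psi(\lambda)\setminus\Phi(\lambda))$, computed in the norm topology. We put

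$$\Lambda=\operatorname{cl}\{\lambda\in\Delta:\operatorname{ind}(\lambda)<s(\lambda)\}.$$

Index $0$ means that $\lambda$ serves every choice. Index $1$ means that $\Phi(\lambda)$ cuts $\Psi(\lambda)$ into several pieces. Our main result is the following.

THEOREM 3.1. *Let $\bar x$ be a local weak minimal solution of* (VP)*, with $\Gamma\neq\emptyset$. Let $\mathcal H$ be a family of weak\* compact convex subsets of $\Gamma$, any $N$ or fewer of which have a common point. Then there is $\lambda\in\Lambda$ which serves a member of every $H\in\mathcal H$.*

*Proof.* Give $X$ its finest locally convex topology, in which every finite convex function is continuous. Choose a convex neighborhood $U$ of $\bar x$ in this topology on which $\bar x$ is weakly minimal and $h_j-k_j<0$ for $j\notin J$. Put $M=S\cap U$. Then

$$\max_i\big[(\varphi_i-\psi_i)(x)-(\varphi_i-\psi_i)(\bar x)\big]\ge0\quad\text{for all }x\in M, \tag{2}$$

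because a point violating (2) would be feasible and would improve every objective. Define

$$F_i(x)=\varphi_i(x)-\varphi_i(\bar x)-\sup_{w\in\partial\psi_i(\bar x)}\langle w,x-\bar x\rangle .$$

The supremum is a finite convex function bounded above by $\psi_i(x)-\psi_i(\bar x)$. Hence $F$ is continuous, and $\max_iF_i\ge0$ on $M$ by (2). Put

$$a(\lambda,x,w)=\sum_i\lambda_i(\varphi_i(x)-\varphi_i(\bar x))-\langle w,x-\bar x\rangle.$$

By convexity, $w\in\Phi(\lambda)$ if and only if $a(\lambda,\cdot,w)\ge0$ on $M$. The set $\{(x,w)\in M\times\Psi(\lambda):a(\lambda,x,w)<0\}$ therefore has projections $\Omega(\lambda)$ and $\Psi(\lambda)\setminus\Phi(\lambda)$. Lemma 2.1 gives $\nu(\Omega(\lambda))=\operatorname{ind}(\lambda)$, so $\Lambda_F=\Lambda$. Now let

$$Y(\lambda)=\Big\{x\in M:\max_{u\in H}a(\lambda,x,\lambda\cdot u)<0\text{ for some }H\in\mathcal H\Big\}.$$

As a function of $\lambda$, each maximum is the support function of a compact subset of $\mathbb R^N$. This gives (i).

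To check (ii), take at most $N$ points $x^j\in Y(\lambda)$, with associated sets $H_j$, and choose $u\in\bigcap_jH_j$. The convex set $\{x\in M:a(\lambda,x,\lambda\cdot u)<0\}$ contains all the $x^j$ and lies in $\Omega(\lambda)$.

Proposition 2.1 gives $\lambda\in\Lambda$ with $Y(\lambda)=\emptyset$. By Theorem 2.1, every $H\in\mathcal H$ then contains some $u$ with $a(\lambda,\cdot,\lambda\cdot u)\ge0$ on $M$. This means that $\lambda$ serves $u$. □

The family consisting of one singleton already refines [20, Theorem 3.1].

COROLLARY 3.1. *Let $\bar x$ be a local weak minimal solution of* (VP) *and let $u\in\Gamma$. There exist $\lambda\in\Lambda$, $\gamma\ge0$ and $z^*\in Z^*$ nonnegative on $Q$, with $(\gamma,z^*)\ne0$, such that $\langle z^*,l(\bar x)\rangle=0$ and*

$$\gamma\,\lambda\cdot u\in\partial\Big(\gamma\sum_i\lambda_i\varphi_i+z^*\circ l+\delta_{C\cap E}\Big)(\bar x).$$

*If $l(x_0)\in-\operatorname{Int}Q$ for some $x_0\in C\cap E$, one can take $\gamma=1$.*

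*Proof.* Let $\lambda\in\Lambda$ serve $u$. The open convex set

$$\{(a(\lambda,x,\lambda\cdot u)+t,\ l(x)+z):x\in C\cap E,\ t>0,\ z\in\operatorname{Int}Q\}$$

does not contain the origin. Separation gives $(\gamma,z^*)\ne0$, with the stated signs, such that $\gamma a(\lambda,x,\lambda\cdot u)+\langle z^*,l(x)\rangle\ge0$ on $C\cap E$. Taking $x=\bar x$ gives $\langle z^*,l(\bar x)\rangle=0$, and the inclusion follows. Taking $x=x_0$ excludes $\gamma=0$. □

Taa's multipliers $(\alpha,\beta)$ are the coordinates of $\gamma\lambda$, completed by $\beta_j=0$ for $j\notin J$.

When the $\varphi_i,\psi_i$ are continuous, $\Gamma$ is nonempty and weak\* compact. Let $R>0$ then bound the norms of all their subgradients at $\bar x$, and let $T$ be the closed cone generated by $S-\bar x$, with polar $T^o$. By the Moreau–Rockafellar formula, $\Phi(\lambda)=\sum_i\lambda_i\partial\varphi_i(\bar x)+T^o$. Its support function is

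$$\sigma_\lambda(d)=\sum_i\lambda_i\varphi_i'(\bar x;d)+\delta_T(d). \tag{3}$$

*Remark 3.1.* In this case Lemma 2.1, applied to $\{(d,w)\in T\times\Psi(\lambda):\sigma_\lambda(d)<\langle w,d\rangle\}$, gives

$$\operatorname{ind}(\lambda)=\nu(\{d\in T:L_\lambda'(\bar x;d)<0\}).$$

Thus $\Lambda$ is the same for all decompositions of the data into differences of continuous convex functions.

We next obtain one multiplier for all subgradients. The homothetic sets in the proof are those of the classical derivation of the Minkowski–Radon theorem from Helly's theorem [6].

THEOREM 3.2. *Let $\bar x$ be a local weak minimal solution of* (VP) *and let the $\varphi_i,\psi_i$ be continuous. There is $\lambda\in\Lambda$ such that, for every $\eta>0$, some polytope $K\subset\Psi(\lambda)$ satisfies*

$$\Psi(\lambda)\subset N\Phi(\lambda)-(N-1)K+\eta B^*. \tag{4}$$

*Proof.* Assume that each $\lambda\in\Lambda$ fails, for some $\eta_\lambda>0$. Let $\Sigma\subset\Gamma$ be finite and nonempty, and take $K=\lambda\cdot\operatorname{co}\Sigma$. The right side of (4) is convex and weak\* closed. Separation gives $u=u_{\lambda,\Sigma}\in\Gamma$ and a unit vector $d=d_{\lambda,\Sigma}\in T$ with

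$$\langle\lambda\cdot(u+(N-1)v),d\rangle>N\sigma_\lambda(d)+\eta_\lambda\quad\text{for all }v\in\Sigma. \tag{5}$$

We may take $u$ to maximize $\langle\lambda\cdot u,d\rangle$ over $\Gamma$. Then (5) also holds for $v=u$. Order the sets $\Sigma$ by inclusion, and let $\bar u_\lambda\in\Gamma$ be a weak\* cluster point of the net $(u_{\lambda,\Sigma})_\Sigma$.

Cover the compact set $\Lambda$ by finitely many sets

$$O_i=\{\mu:\|\mu-\lambda^i\|_1<\eta_i/(4NR)\},\qquad i=1,\dots,r,$$

where $\lambda^i\in\Lambda$ and $\eta_i=\eta_{\lambda^i}$. Choose successively $\Sigma_1,\dots,\Sigma_r$, writing $u^j=u_{\lambda^j,\Sigma_j}$ and $d^j=d_{\lambda^j,\Sigma_j}$, so that

$$\Sigma_j\supset\{\bar u_{\lambda^1},\dots,\bar u_{\lambda^r},u^1,\dots,u^{j-1}\},\qquad N|\langle\lambda^i\cdot(u^j-\bar u_{\lambda^j}),d^i\rangle|\le\eta_i/2\quad(i<j).$$

This is possible by the definition of a cluster point. Apply (5) with $v=u^j$ if $j\le i$, and with $v=\bar u_{\lambda^j}$ if $j>i$. We obtain

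$$\langle\lambda^i\cdot(u^i+(N-1)u^j),d^i\rangle-N\sigma_{\lambda^i}(d^i)>\eta_i/2\quad\text{for all }i,j.$$

By (3), the left side is $2NR$-Lipschitz in the multiplier for $\|\cdot\|_1$. It stays positive when $\lambda^i$ is replaced by any $\mu\in O_i\cap\Delta$. Hence no such $\mu$ serves a member of

$$H_i=\tfrac1N u^i+\tfrac{N-1}N\operatorname{co}\{u^1,\dots,u^r\}\subset\Gamma .$$

However, $H_{i_1},\dots,H_{i_N}$ always contain $(u^{i_1}+\dots+u^{i_N})/N$. This contradicts Theorem 3.1. □

In Hilbert spaces, and in particular in $\mathbb R^n$, the dimension of the correction can be bounded independently of the space.

PROPOSITION 3.1. *Under the assumptions of Theorem 3.2, let $X$ be a Hilbert space and $\eta>0$. Put $n_0=\lceil N^6R^2/\eta^2\rceil$. There are $\lambda\in\Delta$ and a subspace $V$, with $\dim V\le N^2n_0$, such that every point of $\Psi(\lambda)$ is at distance at most $\eta$ from $N\Phi(\lambda)+V$.*

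*Proof.* Assume that this is false. For $u\in\Gamma$ and a unit vector $d\in T$, the set

$$\Delta(u,d)=\{\lambda\in\Delta:\langle\lambda\cdot u,d\rangle\le N\sigma_\lambda(d)+\eta\}$$

is compact and convex. If $\dim V\le N^2n_0$, separation shows that the sets $\Delta(u,d)$ with $d\perp V$ have empty intersection. By Helly's theorem, $N$ pairs $(u,d)$ already give an empty intersection. Call such a list of pairs a *batch*.

Construct $Nn_0$ batches, each time taking for $V$ the span of all earlier vectors $d$. Divide them into $N$ groups of $n_0$, and choose one batch from each group uniformly and independently. Let $\Theta$ be the sum of the numbers $\langle u_i,d\rangle^2$, where $1\le i\le N$ and $u,d$ come from different chosen batches. There are at most $N^5$ terms. The vectors $d$ occupying a given position in the batches of a group are orthonormal, so Bessel's inequality bounds the expectation of each term by $R^2/n_0$. Fix a choice with $\Theta\le\eta^2/N$.

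By Theorem 2.2, there are pairs $(u^j,d^j)$, one from each chosen batch, with $\bigcap_j\Delta(u^j,d^j)=\emptyset$. Let $\lambda$ serve $v=\frac1N\sum_ju^j$, and take $j$ with $\lambda\notin\Delta(u^j,d^j)$. The Cauchy–Schwarz inequality gives

$$N\langle\lambda\cdot v,d^j\rangle\ge\langle\lambda\cdot u^j,d^j\rangle-\sqrt{N\Theta}>N\sigma_\lambda(d^j),$$

which contradicts $\lambda\cdot v\in\Phi(\lambda)$. □

The index also yields conclusions without an error term.

COROLLARY 3.2. *Let $\bar x$ be a local weak minimal solution of* (VP)*, with $\Gamma\ne\emptyset$. There are $\lambda\in\Lambda$ and a subspace $V\subset X^*$, with $\dim V<s(\lambda)$, such that*

$$\Psi(\lambda)\subset\operatorname{aff}(\Psi(\lambda)\cap\Phi(\lambda))+V.$$

*Proof.* Since $\Lambda\neq\emptyset$, some $\lambda$ has $q=\operatorname{ind}(\lambda)<s(\lambda)$. Write $\Psi=\Psi(\lambda)$ and $G=\Psi\cap\Phi(\lambda)$. The set $G$ is nonempty, since otherwise $q=\infty$. We show that $\operatorname{aff}G$ has codimension at most $q$ in $\operatorname{aff}\Psi$. For $q=0$ this is clear.

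Let $q\ge1$ and suppose the codimension exceeds $q$. Let $z$ be a reduced $(q-1)$-cycle of $\Psi\setminus G$. Its support has positive distance from $G$. After subdivision and straightening, we may therefore assume that its simplices are affine. Choose a polytope $P\subset\Psi$ containing their vertices and a point of $G$, large enough that $\operatorname{aff}G\cap\operatorname{aff}P$ has codimension at least $q+1$ in $\operatorname{aff}P$.

Move the vertices slightly within $P$, which preserves the class of $z$, and choose an apex in $P$, all in general position. Then no simplex of dimension at most $q$ spanned by these points meets $\operatorname{aff}G$. The cone over $z$ lies in $\Psi\setminus G$, so $z$ bounds. Thus $\tilde H_{q-1}(\Psi\setminus G)=0$, contrary to the definition of $q$. □

The next result is in the spirit of the Shapley–Folkman type theorem of Anderson [1]. Its hypothesis on subdifferentials holds when each function is a Gâteaux differentiable convex function plus a sum of convex functions of single blocks, all continuous.

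COROLLARY 3.3. *Under the assumptions of Theorem 3.2, let $X=X_1\times\dots\times X_r$. Suppose that $S$ and all the sets $\partial\varphi_i(\bar x)$, $\partial\psi_i(\bar x)$ are Cartesian products over these blocks. For each $u\in\Gamma$ there are $\lambda\in\Lambda$ and at most $N-1$ blocks such that $\lambda$ serves every $v\in\Gamma$ which agrees with $u$ on these blocks.*

*Proof.* We have $\Phi(\lambda)=\prod_t\Phi_t(\lambda)$ and $\Psi(\lambda)=\prod_t\Psi_t(\lambda)$. Call $t$ *bad* for $\lambda$ if $\Psi_t(\lambda)\not\subset\Phi_t(\lambda)$. This means that $\langle\lambda\cdot v,d\rangle>\sigma_\lambda(d)$ for some $v\in\Gamma$ and some $d\in T$ supported in block $t$. By (3), it is an open condition on $\lambda$.

The pair $(\Psi,\Psi\setminus\Phi)$ is the product of the pairs $(\Psi_t,\Psi_t\setminus\Phi_t)$, whose second members are relatively open. The Künneth formula [19, Section 5.3] gives

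$$H_*(\Psi,\Psi\setminus\Phi)\cong\bigotimes_tH_*(\Psi_t,\Psi_t\setminus\Phi_t).$$

In degree $q$ the left side is $\tilde H_{q-1}(\Psi\setminus\Phi)$. A factor with $t$ bad vanishes in degree $0$. Hence the number of bad blocks is at most $\operatorname{ind}(\lambda)$. By openness, every $\lambda\in\Lambda$ has at most $N-1$ bad blocks. Take $\lambda\in\Lambda$ serving $u$, together with its bad blocks. □

The following examples have no constraints, $\bar x=0$ and $N=p\ge2$.

*Example 3.1.* Let $v_1,\dots,v_N$ be the vertices of a simplex in $X=\mathbb R^{N-1}$, with $\sum_iv_i=0$. Take

$$f_i=0,\qquad g_i(x)=\langle v_i,x\rangle+\theta(x),\qquad\theta(x)=\frac1{N-1}\max_j\langle v_j,x\rangle .$$

Since $\min_ig_i\le0$, the origin is weakly minimal. Here $\Phi(\lambda)=\{0\}$, and $\Psi(\lambda)$ is a translate of the simplex $\partial\theta(0)$. Every index is $N-1$ or $\infty$, so the index bound is attained.

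Let $H_j$ consist of the points $(v_1+w,\dots,v_N+w)$ with $w$ in the $j$-th facet of $\partial\theta(0)$. Any $N-1$ of these sets meet. A multiplier serving a member of each would put $-\sum_i\lambda_iv_i$ in every facet, which is impossible. So $N$ cannot be replaced by $N-1$ in Theorem 3.1.

If instead $\theta=\varepsilon\|\cdot\|_1$ with small $\varepsilon>0$, all $N-1$ coordinates are bad for every $\lambda$. Thus Corollary 3.3 is sharp.

*Example 3.2.* Let $X=(\ell^2)^N$, $f_i(x)=\|x_i\|$ and $g_i(x)=\max_j\|x_j\|$. Then $\max_i(f_i-g_i)=0$, so the origin is weakly minimal, and

$$\Phi(\lambda)=\{w:\|w_j\|\le\lambda_j\text{ for all }j\},\qquad\Psi(\lambda)=\Big\{w:\sum_j\|w_j\|\le1\Big\}.$$

Given $\lambda$ and a finite-dimensional $V$, choose $j$ with $\lambda_j\le1/N$ and a unit vector $e\perp V$ in the $j$-th factor. Then $e\in\Psi(\lambda)$, and its distance from $\kappa\Phi(\lambda)+V$ is at least $1-\kappa/N$ for $0\le\kappa<N$. The dilation factor in Theorem 3.2 and Proposition 3.1 is therefore optimal.

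*Example 3.3.* Let $X=\mathbb R^2$ and $p=2$. For $f=(\varepsilon\|x\|,0)$ and $g=(0,\|x\|)$, with $\varepsilon>0$, every $\lambda\in\Delta$ serves $u=0$, whereas $\Lambda=\{\lambda:\lambda_2\le\varepsilon\lambda_1\}$. So $\Lambda$ can be an arbitrarily small part of the set of Taa's multipliers.

Now take $f=(0,x_1+|x_2|)$ and $g=(\max(0,x_1+|x_2|),0)$. The origin is weakly minimal, and only $\lambda=(1,0)$ serves $u=0$. For this $\lambda$, the set $\Psi(\lambda)\setminus\Phi(\lambda)$ is a triangle without one vertex, so the index is infinite. The closure in the definition of $\Lambda$ is thus needed.

We finish with a version that has a converse. For a ball $U$ centered at $\bar x$, put

$$\Lambda_U=\operatorname{cl}\big\{\lambda\in\Delta:\nu(\{x\in S\cap U:L_\lambda(x)<L_\lambda(\bar x)\})<s(\lambda)\big\}.$$

Criteria with approximate subgradients are known from [13] and [5, Theorem 3.1], whose sufficiency argument we follow. The new point below is the restriction to $\Lambda_U$.

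THEOREM 3.3. *Let $f,g,h,k$ be continuous and $\bar x$ feasible. If $\bar x$ is a local weak minimal solution of* (VP)*, every sufficiently small ball $U$ centered at $\bar x$ has the following property: for all $\varepsilon\in\mathbb R^N_+$ and $u_i\in\partial_{\varepsilon_i}\psi_i(\bar x)$, there is $\lambda\in\Lambda_U$ with*

$$\lambda\cdot u\in\partial_{\langle\lambda,\varepsilon\rangle}\Big(\sum_i\lambda_i\varphi_i+\delta_{S\cap U}\Big)(\bar x). \tag{6}$$

*Conversely, if some such ball has this property with $(\lambda_1,\dots,\lambda_p)\ne0$ each time, then $\bar x$ is a local weak minimal solution. In particular, the property is necessary and sufficient when $J=\emptyset$.*

*Proof.* For small $U$, (2) holds on $M=S\cap U$. Let $F_i$ be the bracket in (2), and put

$$Y(\lambda)=\{x\in M:a(\lambda,x,\lambda\cdot u)+\langle\lambda,\varepsilon\rangle<0\}.$$

These sets satisfy (i). They are convex and lie in $\Omega(\lambda)$, so they satisfy (ii). Proposition 2.1 gives $\lambda\in\Lambda_U$ with $Y(\lambda)=\emptyset$, which is (6).

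Conversely, suppose that a feasible $x\in U$ improves every objective. Take $u_i\in\partial\psi_i(x)$ and $\varepsilon_i=\psi_i(\bar x)-\psi_i(x)+\langle u_i,x-\bar x\rangle\ge0$. Then $u_i\in\partial_{\varepsilon_i}\psi_i(\bar x)$, and (6) evaluated at $x$ gives $L_\lambda(x)\ge L_\lambda(\bar x)$. This is impossible if $(\lambda_1,\dots,\lambda_p)\ne0$. □

## 4. Application to Vector Fractional Mathematical Programming

Let $f,g,h,k$ be continuous, with $f_i\ge0$ and $g_i>0$. Consider

$$(VFP)\qquad\mathbb R^p_+-\text{Minimize }\Big(\frac{f_1(x)}{g_1(x)},\dots,\frac{f_p(x)}{g_p(x)}\Big)\quad\text{subject to the constraints of (VP)}.$$

For a feasible $\bar x$, put $r_i=f_i(\bar x)/g_i(\bar x)$. We use the notation of Section 3 with $\psi_i=r_ig_i$ for $i\le p$.

THEOREM 4.1. *Let $\bar x$ be a local weak minimal solution of* (VFP)*. Then the conclusions of Theorems 3.1 and 3.2 hold. Suppose in addition that the $f_i$ and the $h_j$, $j\in J$, are Gâteaux differentiable at $\bar x$, and let $X'$ be a linear subspace contained in $T$. Then there are $\lambda=(\alpha,\beta)\in\Lambda$ and a subspace $X''$ of codimension less than $s(\lambda)$ in $X'$ such that*

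$$\sum_{i=1}^p\alpha_i\big(\nabla f_i(\bar x)-r_ix_i^*\big)+\sum_{j\in J}\beta_j\big(\nabla h_j(\bar x)-w_j^*\big)=0\quad\text{on }X''$$

*simultaneously for all $x_i^*\in\partial g_i(\bar x)$ and $w_j^*\in\partial k_j(\bar x)$.*

*Proof.* As in [20, Lemma 4.1], $f_i(x)/g_i(x)<r_i$ is equivalent to $f_i(x)-r_ig_i(x)<0$. So $\bar x$ is a local weak minimal solution of (VP) with the convex functions $r_ig_i$ in place of $g_i$. This proves the first assertion.

Take $\lambda$ and $V$ from Corollary 3.2, and let $X''$ consist of the vectors of $X'$ annihilated by $V$. Every element of $T^o$ vanishes on $X'$. Hence every element of $\operatorname{aff}\Phi(\lambda)+V$, and so every element of $\Psi(\lambda)$, agrees with $\sum_i\lambda_i\nabla\varphi_i(\bar x)$ on $X''$. □

## References

1. Anderson, R.M. (1988), The second welfare theorem with nonconvex preferences, *Econometrica*, 56, 361–382.
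2. Arutyunov, A.V. (2000), *Optimality Conditions: Abnormal and Degenerate Problems*, Kluwer, Dordrecht.
3. Bárány, I. (1982), A generalization of Carathéodory's theorem, *Discrete Mathematics*, 40, 141–152.
4. Brown, K.S. (1982), *Cohomology of Groups*, Springer, New York.
5. Correa, R., López, M.A. and Pérez-Aros, P. (2022), Optimality conditions in DC constrained mathematical programming problems, arXiv:2207.14059.
6. Danzer, L., Grünbaum, B. and Klee, V. (1963), Helly's theorem and its relatives, *Proceedings of Symposia in Pure Mathematics*, 7, 101–180.
7. Dolgopolik, M.V. (2020), A new constraint qualification and sharp optimality conditions for nonsmooth mathematical programming problems in terms of quasidifferentials, arXiv:1910.06050.
8. Dowker, C.H. (1952), Homology groups of relations, *Annals of Mathematics*, 56, 84–95.
9. Fan, K. (1953), Minimax theorems, *Proceedings of the National Academy of Sciences USA*, 39, 42–47.
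10. Gadhi, N.A. and Amrani Zerrifi, I. (2025), Optimality conditions for ε-weak local quasi-efficient solutions of D.C. vector optimization problems, *Control and Cybernetics*, 54, 289–308.
11. Gao, Y. (2000), Demyanov difference of two sets and optimality conditions of Lagrange multiplier type for constrained quasidifferentiable optimization, *Journal of Optimization Theory and Applications*, 104, 377–394.
12. Guo, X.L. and Li, S.J. (2014), Optimality conditions for vector optimization problems with difference of convex maps, *Journal of Optimization Theory and Applications*, 162, 821–844.
13. Hiriart-Urruty, J.-B. (1989), From convex optimization to nonconvex optimization. In: *Nonsmooth Optimization and Related Topics*, Plenum Press, pp. 219–239.
14. Karasev, R.N. (2012), A topological central point theorem, *Topology and its Applications*, 159, 864–868.
15. McClendon, J.F. (1984), Minimax theorems for ANR's, *Proceedings of the American Mathematical Society*, 90, 149–154.
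16. Munkres, J.R. (1984), *Elements of Algebraic Topology*, Addison-Wesley.
17. Ricceri, B. (1993), Some topological mini-max theorems via an alternative principle for multifunctions, *Archiv der Mathematik*, 60, 367–377.
18. Shafie, A. and Bozorgnia, F. (2019), A note on the paper "Optimality conditions for vector optimization problems with difference of convex maps", arXiv:1902.03292.
19. Spanier, E.H. (1966), *Algebraic Topology*, McGraw-Hill, New York.
20. Taa, A. (2005), Optimality conditions for vector optimization problems of a difference of convex mappings, *Journal of Global Optimization*, 31, 421–436.
21. Uspenskij, V.V. (1998), A selection theorem for C-spaces, *Topology and its Applications*, 85, 351–374.
22. Zhang, D. (2026), Hidden critical and Morse equivalence behind duality, and interconnections among hypergraph p-Laplacians, zonotope, eigenproblems and Cheeger constants, arXiv:2606.27004.
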